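\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hcX}{\hat{\mathcal{X}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}_\Delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\Gs}{\mathsf{G}^{\mathsf{sync}}}
\newcommand{\Va}{\mathsf{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
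\title{Sharp Asymptotics of Asynchronous Guessing Subject to Distortion for Regular Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An asynchronous guesser draws independent queries from one distribution until a query falls within a given distortion of a secret. Kuzuoka bounded the optimal $\rho$-th moment of the number of queries by means of a R\'enyi entropy. At block length $n$, that bound has the correct exponent $E$ and limits the penalty for lack of synchronization to a factor $O(n^\rho)$.

We sharpen this result for memoryless sources on finite alphabets, assuming that $E>0$ and that the distortion level exceeds its least admissible value. For every such source the penalty is $O(n^{\rho/2})$. Under a regularity condition, which almost every such source satisfies, the penalty is bounded and the optimal moment has order $n^{\rho/2}e^{nE}$. The R\'enyi bound is then too large by a factor of order at least $n^{\rho/2}$, provided that the dominant type differs from the source distribution. If an aperiodicity condition also holds, as it does for Hamming distortion, we determine the optimal asynchronous moment up to a factor $1+o(1)$. The leading constant is the value of a convex program over Gaussian mixtures.
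\end{abstract}

\section{Introduction}
A guesser looks for a secret $X$ by submitting candidates until one is accepted. Massey \cite{Massey} studied the mean number of candidates, and Arikan \cite{Arikan} its $\rho$-th moment. Arikan and Merhav \cite{AM} allowed any candidate within distortion $\Delta$ of the secret to be accepted. For a block of $n$ independent and identically distributed (i.i.d.) letters, they showed that the optimal moment is $e^{nE+o(n)}$ and gave a single-letter formula for $E$.

These results assume a synchronous guesser, who works through a list. The asynchronous guesser of Salamatian \textit{et al.}\ \cite{Sal} keeps no record of earlier queries and draws each query independently from a fixed distribution. Kuzuoka \cite{Kuz} combined this model with a distortion constraint. The main theorem of \cite{Kuz} bounds the optimal moment, up to a constant, by
\begin{align}
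\exp\bigl\{\rho H^\Delta_{1/(1+\rho)}(X^n)\bigr\},\label{eq:kuz}
\end{align}
where $H^\Delta_\alpha$ is the least R\'enyi entropy of order $\alpha$ of an admissible reproduction. It follows that the \emph{penalty}, the ratio of the optimal asynchronous moment to the optimal synchronous one, is $O(n^\rho)$.

This leaves the optimal moment undetermined by a polynomial factor, and it does not tell whether synchronization is worth such a factor. The present paper addresses both questions.

\subsection{Contributions}
We consider i.i.d.\ sources on finite alphabets, additive distortion, and any real $\rho>0$. Throughout, $E>0$ and $\Delta>\max_x\min_y d(x,y)$.

First, the penalty is $O(n^{\rho/2})$ for every such source. It is \emph{bounded} if the source is regular, meaning that the maximum defining $E$ is unique and nondegenerate. Both moments then have order $n^{\rho/2}e^{nE}$ (Theorem~\ref{thm:penalty}). For each distortion measure, almost every source with $E>0$ is regular.

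Second, for regular sources that satisfy an aperiodicity condition, the optimal asynchronous moment equals
\[
(1+o(1))\,\Gamma(1+\rho)\,K\,(\sqrt n/\kappa_n)^{\rho}\,e^{nE}
\]
(Theorem~\ref{thm:exact}). Here $\kappa_n$ is an explicit lattice factor, and $K$ is the value of a convex program that does not involve $n$. The optimal reproduction distribution need not be unique. When it is unique and satisfies strict complementary slackness, we solve the program by reverse water-filling (Theorem~\ref{thm:water}).

Third, for regular sources whose dominant type differs from the source distribution, \eqref{eq:kuz} exceeds the optimum by a factor of order at least $n^{\rho/2}$ (Theorem~\ref{thm:gap}). For these sources, no evaluation of \eqref{eq:kuz} can give the true order.

\subsection{Related Work}
Saito and Matsushima \cite{SM} used $H_\alpha^\Delta$ to bound synchronous moments. Merhav and Cohen \cite{MC} constructed universal randomized guessers. Cohen and Merhav \cite{CM} extended them to the lossy case, with optimality measured by the exponent.

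Finer results are known in source coding. Distortion-ball estimates with an $n^{-1/2}$ prefactor go back to Zhang, Yang and Wei \cite{ZYW} and Yang and Zhang \cite{YZ}. Mixtures of i.i.d.\ codebook distributions were studied by Kontoyiannis and Zhang \cite{KZ}. Recently, Tan \cite{Tan} found the third-order term of fixed-length lossy compression, and Fan \cite{Fan} found the logarithmic redundancy of variable-length lossy compression.

Our Lemma~\ref{lem:balls} is a version of the ball estimates in these works. Its converse half uses the backward change of measure and multivariate concentration, as do \cite{Tan,Fan}. Theorem~\ref{thm:gap} is a R\'enyi counterpart of the extra $\frac12\log n$ that Fan found for the Shannon entropy of a quantizer. The expansions in \cite{Tan,Fan} leave the constant term undetermined. To obtain the constant in our problem, we optimize over the fluctuations of the query type.

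\subsection{Organization}
Section~\ref{sec:pre} collects the rate-distortion quantities that we need. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:end} lists what is not settled here. Auxiliary statements are proved in the appendices.

\section{Preliminary}\label{sec:pre}
Let $\cX=\{0,1,\dots,k\}$, let $\hcX$ be finite, and let $d\colon\cX\times\hcX\to[0,\infty)$. Let $P$ be a distribution on $\cX$ with full support. We identify a distribution $p$ on $\cX$ with $(p(1),\dots,p(k))\in\Real^k$. Norms are Euclidean and logarithms are natural.

Fix $\rho>0$ and $\Delta$, and put $\alpha=1/(1+\rho)$ and $\bar d=d-\Delta$. Let $R(p)$ be the rate-distortion function of $p$ at level $\Delta$. The Arikan--Merhav exponent is
\[
E\triangleq\max_p\Psi(p),\qquad \Psi(p)\triangleq\rho R(p)-D(p\Vert P).
\]
Except in the one-shot statements of Section~\ref{sec:oneshot}, we assume
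\begin{align}
\Delta>\Delta_0\triangleq\max_x\min_y d(x,y),\qquad E>0.\label{eq:A}
\end{align}
For $\Delta<\Delta_0$ some secrets cannot be guessed at all. Under \eqref{eq:A} the distortion constraint is strictly feasible, so $R$ is continuous. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

\begin{definition}
The source is \emph{regular} if there are a distribution $p^*$ and $c>0$ such that $\Psi(p)\le E-c|p-p^*|^2$ for all $p$. We call $p^*$ the \emph{dominant type}.
\end{definition}

For $\lambda\ge0$ and a distribution $q$ on $\hcX$, put $\jmath_{\lambda,q}(x)=-\log\sum_yq(y)e^{-\lambda\bar d(x,y)}$. We use two classical facts \cite{Csi}; see also \cite[Lemma 2]{Tan}. The first is
\begin{align}
R(p)=\max_{\lambda\ge0}\min_q\sum_xp(x)\jmath_{\lambda,q}(x).\label{eq:param}
\end{align}
The second concerns a distribution $p$ with full support and $R(p)>0$. There are $\lambda>0$ and $q^\circ$ such that the tilted information \cite{KV} $\jmath=\jmath_{\lambda,q^\circ}$ satisfies
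\begin{align}
\begin{gathered}
\beta(y)\triangleq\sum_xp(x)e^{\jmath(x)-\lambda\bar d(x,y)}\le1\quad\text{for all }y,\\
\sum_{x,y}p(x)q^\circ(y)e^{\jmath(x)-\lambda\bar d(x,y)}\bar d(x,y)=0,\qquad \sum_xp(x)\jmath(x)=R(p).
\end{gathered}\label{eq:kkt}
\end{align}
We call such a $(p,\lambda,q^\circ)$ an \emph{optimal triple}. It determines a backward channel and a vector in $\Real^{k+1}$:
\begin{align*}
W(x|y)&\triangleq p(x)e^{\jmath(x)-\lambda\bar d(x,y)}/\beta(y),\\
\xi(x,y)&\triangleq\bigl(\bm1[x=1]-p(1),\dots,\bm1[x=k]-p(k),\ \bar d(x,y)\bigr).
\end{align*}
Let $m_y$ and $\Sigma_y$ be the mean and covariance of $\xi(X,y)$ when $X\sim W(\cdot|y)$. Put $\Sigma(q)=\sum_yq(y)\Sigma_y$ and $\cY=\{y:\beta(y)=1\}$, and define
\[
\cQ\triangleq\Bigl\{\text{distributions $q$ on }\cY:\sum_yq(y)m_y=0\Bigr\},\qquad
\cC\triangleq\Bigl\{\sum_{y\in\cY}t_ym_y:t_y\ge0\Bigr\}.
\]
Since $\sum_yq^\circ(y)\beta(y)=1$, the polytope $\cQ$ contains $q^\circ$. Its elements are optimal reproduction distributions for $p$. The set $\cC$ is a closed convex cone.

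The following facts are proved in Appendix~\ref{app:pre}.

\begin{proposition}\label{prop:pre}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] For some $\eta>0$, every $p$ in $\cN\triangleq\{p:\Psi(p)\ge E-\eta\}$ has full support and $R(p)>0$. The optimal triples with $p\in\cN$ form a compact set.
\item[(b)] For any optimal triple and any $q\in\cQ$, the restriction of $d$ to $\cX\times\supp q$ is not of the form $f(x)+g(y)$, and $\Sigma(q)$ is positive definite.
\item[(c)] For any optimal triple and any distribution $p'$,
\begin{align}
R(p')&\ge\sum_xp'(x)\jmath(x)-D(p'\Vert p),\label{eq:dual}\\
\Psi(p')&\ge\Psi(p)+\sum_x(p'(x)-p(x))\Bigl(\rho\jmath(x)+\log\frac{P(x)}{p(x)}\Bigr)-(1+\rho)D(p'\Vert p).\label{eq:dual2}
\end{align}
If $p$ maximizes $\Psi$, then
\begin{align}
P(x)=e^{E}p(x)e^{-\rho\jmath(x)}\quad\text{for all }x.\label{eq:tilt}
\end{align}
\item[(d)] For fixed $d$, $\Delta$ and $\rho$, Lebesgue-almost every $P$ with $E>0$ is regular.
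\end{enumerate}
\end{proposition}

\section{Main Results}\label{sec:results}
\subsection{One-Shot Bounds}\label{sec:oneshot}
Let $X\sim P$, and suppose that each set $\cA(x)=\{y:d(x,y)\le\Delta\}$ is nonempty. An asynchronous strategy is a distribution $Q$ on $\hcX$. Given $X=x$, the number of independent draws from $Q$ needed to hit $\cA(x)$ is geometric with parameter $Q(\cA(x))$. Let $G_\rho(x|Q)$ be its $\rho$-th moment. The modified moment used in \cite{Sal,Kuz} equals $V_\rho(x|Q)=Q(\cA(x))^{-\rho}$. Define
\[
\Ga(X)\triangleq\inf_Q\Ex[G_\rho(X|Q)],\qquad \Va(X)\triangleq\inf_Q\Ex[V_\rho(X|Q)].
\]
A synchronous strategy is an ordering of $\hcX$. Let $\Gs(X)$ be the least $\rho$-th moment, over all orderings, of the position of the first element of $\cA(X)$. The next elementary comparison is proved in Appendix~\ref{app:oneshot}.

\begin{proposition}\label{prop:oneshot}
We have $\Gs(X)\le\Ga(X)$. For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and $\rho$, such that
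\[
|\Ga(X)-\Gamma(1+\rho)\Va(X)|\le\epsilon\Va(X)+C_\epsilon .
\]
\end{proposition}

Let $H_\alpha^\Delta(X)$ be the infimum of the R\'enyi entropy $H_\alpha(\hat X)$ over all $\hat X$ with $\hat X\in\cA(X)$ almost surely. For such an $\hat X$, the distribution $Q\propto P_{\hat X}^\alpha$ satisfies
\begin{align}
\Ex[V_\rho(X|Q)]\le\Ex[Q(\hat X)^{-\rho}]=e^{\rho H_\alpha(\hat X)}.\label{eq:renyi}
\end{align}
Hence $\log\Va(X)\le\rho H^\Delta_\alpha(X)$, which is the bound of \cite[Theorem 1]{Kuz}.

\begin{remark}
That theorem also asserts that one quantizer $\hat X=\pi(X)$ gives the bound for all $\rho$. In general the quantizer has to depend on $\rho$. Take four letters with probabilities $0.05,0.45,0.45,0.05$ and admissible sets $\{y_1\}$, $\{y_1,y_3\}$, $\{y_2,y_3\}$, $\{y_2\}$. The range of $\pi$ must contain $y_1$ and $y_2$. If it omits $y_3$, then $\Ex[V_\rho]\ge2^\rho$, while $H^\Delta_\alpha(X)\le H_\alpha(0.05,0.9,0.05)<\log2$ for small $\rho$. If it contains $y_3$, then $\rho^{-1}\log\Ex[V_\rho]\to\log3$ as $\rho\to\infty$, while $H_\alpha^\Delta(X)\le\log 2$. We keep $\rho$ fixed, so this does not affect what follows.
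\end{remark}

\subsection{Asymptotics for Stationary Memoryless Sources}
Let $X^n\sim P^n$. A query $\by\in\hcX^n$ belongs to $\cA(\bx)$ if
\[
U(\bx,\by)\triangleq\sum_{i=1}^n\bar d(x_i,y_i)\le0.
\]
Every distribution on $\hcX^n$ is allowed as an asynchronous strategy. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

\begin{theorem}\label{thm:penalty}
For every source satisfying \eqref{eq:A},
\[
1\le\frac{\Ga(X^n)}{\Gs(X^n)}\le Cn^{\rho/2}.
\]
If the source is also regular, this ratio is bounded, and
\[
\Gs(X^n)\asymp\Ga(X^n)\asymp\Va(X^n)\asymp n^{\rho/2}e^{nE}.
\]
\end{theorem}

For the rest of this section the source is regular, and $\lambda,\jmath,W,\cY,\cQ,\cC$ belong to a fixed optimal triple with $p=p^*$. Let $\LL$ be the closed subgroup of $\Real$ generated by the values of $d$. Either $\LL=\Real$, or $\LL=h\mathbb Z$ with $h>0$.

\begin{definition}
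A regular source is \emph{aperiodic} if, for every $q\in\cQ$, each of the two sets
\[
\{d(x,y)-d(x',y)\},\qquad\{d(x,y)-d(x,y')\}\qquad(x,x'\in\cX,\ y,y'\in\supp q)
\]
generates a dense subgroup of $\LL$.
\end{definition}

By Proposition~\ref{prop:pre}(b), $\cX$ and $\supp q$ each have at least two letters. Aperiodicity is therefore automatic for Hamming distortion, and whenever the entries of $d$ are linearly independent over the rationals.

Define the Bahadur--Rao factor \cite{BR}
\[
\kappa_n\triangleq\frac1\lambda\quad\text{if }\LL=\Real,\qquad
\kappa_n\triangleq\frac{h\,e^{-\lambda(n\Delta-h\lfloor n\Delta/h\rfloor)}}{1-e^{-\lambda h}}\quad\text{if }\LL=h\mathbb Z.
\]
Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Let $\Sigma_*=\operatorname{diag}(p^*)-p^*p^{*\top}$, a $k\times k$ matrix, and put $\varphi_*=\varphi_{\Sigma_*}$. For $s\in\Real^k$ and a measure $\mu$ on $\cQ\times\cC$, set
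\[
\psi_{q,v}(s)\triangleq\varphi_{\Sigma(q)}\bigl((s,0)-v\bigr),\qquad\psi_\mu(s)\triangleq\int\psi_{q,v}(s)\,\mu(dq,dv).
\]

\begin{definition}
With the infimum taken over probability measures on $\cQ\times\cC$,
\begin{align}
K\triangleq\inf_\mu\cK(\mu),\qquad\cK(\mu)\triangleq\int_{\Real^k}\varphi_*(s)^{1+\rho}\,\psi_\mu(s)^{-\rho}\,ds.\label{eq:K}
\end{align}
\end{definition}

In this program, $s$ stands for the scaled deviation of the type of the secret from $p^*$. The pair $(q,v)$ stands for the type of a query $\by$ and its drift
\[
v(\by)\triangleq n^{-1/2}\sum_{i=1}^nm_{y_i}.
\]
The following theorem is our main result.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:A}, and let the source be regular and aperiodic. Then $0<K<\infty$, and
\[
\Va(X^n)\sim K\Bigl(\frac{\sqrt n}{\kappa_n}\Bigr)^{\rho}e^{nE},\qquad
\Ga(X^n)\sim\Gamma(1+\rho)\,K\Bigl(\frac{\sqrt n}{\kappa_n}\Bigr)^{\rho}e^{nE}.
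\]
\end{theorem}

Suppose now that $\cQ=\{q\}$ and $\supp q=\cY$. Since $\sum_yq(y)m_y=0$, the cone $\cC$ is then a linear space. Put $\Sigma=\Sigma(q)$, and let $\Pi$ be the orthogonal projection onto $\Sigma^{-1/2}\cC$. Define matrices $J$ and $B$ by
\[
Js\triangleq\Sigma^{-1/2}(s,0),\qquad B\triangleq(1+\rho)\Sigma_*^{-1}-\rho J^\top(I-\Pi)J.
\]

\begin{theorem}\label{thm:water}
In the setting of Theorem~\ref{thm:exact}, suppose that $\cQ=\{q\}$ and $\supp q=\cY$. Then $B$ is positive definite. Let $\sigma_i$ be the eigenvalues of $\Pi JB^{-1}J^\top\Pi$ on the range of $\Pi$, and put $\ell_i=\max\{1,(1+\rho)\sigma_i\}$. Then
\[
K=\frac{(2\pi\det\Sigma)^{\rho/2}}{(\det\Sigma_*)^{(1+\rho)/2}(\det B)^{1/2}}\prod_i\frac{\ell_i^{\rho/2}}{\sqrt{1-\rho\sigma_i/\ell_i}}.
\]
The infimum in \eqref{eq:K} is attained when the components of $\Sigma^{-1/2}v$ in an orthonormal eigenbasis are independent centered Gaussians with variances $\ell_i-1$.
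\end{theorem}

Thus the optimal drift is held at zero in the directions with $\sigma_i\le1/(1+\rho)$ and is randomized in the others.

\begin{corollary}\label{cor:binary}
Consider a binary source with Hamming distortion. Suppose that $0<\Delta<1/2$ and $H_\alpha(P)>H_b(\Delta)$, where $H_b$ is the binary entropy. Then, with $h=1$ and $\lambda=\log\frac{1-\Delta}{\Delta}$,
\[
\Ga(X^n)\sim\Gamma(1+\rho)\Bigl(\frac{\sqrt{2\pi n\Delta(1-\Delta)}}{\kappa_n}\Bigr)^{\rho}e^{n\rho(H_\alpha(P)-H_b(\Delta))}.
\]
\end{corollary}

Finally, we compare the optimum with the two achievability results of \cite{Kuz}.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:A}, and let the source be regular with $p^*\ne P$. Then
\[
\log\Va(X^n)\le\rho H^\Delta_{1/(1+\rho)}(X^n)-\frac\rho2\log n+C.
\]
\end{theorem}

By \eqref{eq:tilt}, the condition $p^*\neq P$ says that $\jmath$ is not constant.

\begin{remark}
The i.i.d.\ strategies $Q^n$ proposed in \cite{Kuz} can lose exponentially, even in the setting of Corollary~\ref{cor:binary}. By \cite[Theorem 3]{Kuz}, their exponent for $\rho=1$ is $\max_p[R(p,Q)-D(p\Vert P)]$. Here $R(p,Q)$ is the least divergence from $p\times Q$ of a joint distribution with first marginal $p$ and mean distortion at most $\Delta$.

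Take $P(1)=0.1$. Then $p^*(1)=1/4$ and $E=\log1.6-H_b(\Delta)$, which decreases to zero as $\Delta$ increases to some $\Delta_1<0.18$. To attain $E$ we need $R(p^*,Q)=R(p^*)$, and this forces $Q(1)=(1/4-\Delta)/(1-2\Delta)$. The mean distortion under $P\times Q$ is then at least $0.1875$, so Pinsker's inequality gives $R(P,Q)\ge2(0.0075)^2$. This exceeds $E$ when $\Delta$ is close to $\Delta_1$.
\end{remark}

\section{Proofs}\label{sec:proofs}
All estimates are for sufficiently large $n$. We write $P_{\bx}$ for the type of $\bx$ and $\cT_p$ for a type class. By Stirling's formula, uniformly over types $p\in\cN$,
\begin{align}
p^n(\cT_p)\asymp n^{-k/2},\qquad P^n(\cT_p)\asymp n^{-k/2}e^{-nD(p\Vert P)}.\label{eq:stirling}
\end{align}
We also use Esseen's concentration inequality \cite{Esseen} in the following form. If a sum of $n$ independent, uniformly bounded vectors in $\Real^l$ has covariance at least $cnI$, then it lies in any given unit cube with probability at most $Cn^{-l/2}$.

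\subsection{Proof of Theorem \ref{thm:penalty}}
Given an optimal triple, write
\[
\jmath(\bx)=\sum_i\jmath(x_i),\quad\beta(\by)=\prod_i\beta(y_i),\quad S(\bx)=\sqrt n(P_{\bx}-p),\quad\phi(u)=e^{\lambda u}\bm1[u\le0].
\]
Then $\sum_i\xi(x_i,y_i)=(\sqrt nS,U)$, and the definition of $W$ gives
\begin{align}
p^n(\bx)\,e^{\jmath(\bx)}\,\bm1[\by\in\cA(\bx)]=\beta(\by)\,W^n(\bx|\by)\,\phi(U(\bx,\by)).\label{eq:change}
\end{align}
Let $\Ex_{\by}$ denote expectation under $W^n(\cdot|\by)$.

\begin{lemma}\label{lem:far}
Take a convergent sequence of optimal triples with first components in $\cN$. Suppose that the types of $\by_n\in\hcX^n$ converge to a distribution $q$ outside the set $\cQ$ of the limit triple. Then, for fixed $b$, the quantity $\beta(\by_n)\Ex_{\by_n}[\phi(U);|S|\le b]$, formed with the $n$-th triple, is exponentially small. The same holds along subsequences.
\end{lemma}
\begin{IEEEproof}
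If $q$ gives positive mass to a letter whose limiting $\beta$ is less than one, then $\beta(\by_n)$ is exponentially small. Otherwise $\sum_yq(y)m_y\ne0$ in the limit. Hoeffding's inequality then gives $|(\sqrt nS,U)|\ge cn$ outside an event of exponentially small probability. Together with $|S|\le b$, this inequality implies $\phi(U)\le e^{-\lambda cn/2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:balls}
The following hold uniformly over optimal triples with $p\in\cN$.
\begin{enumerate}
\item[(a)] If $|P_{\bx}-p|\le\sqrt{k/n}$, then $(q^\circ)^n(\cA(\bx))\ge cn^{-1/2}e^{-nR(P_{\bx})}$.
\item[(b)] If $p$ is a type, then any one query is accepted for at most a fraction $Cn^{-1/2}e^{-nR(p)}$ of $\cT_p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Draw $Y_i$ independently from $q^\circ(y)e^{\jmath(x_i)-\lambda\bar d(x_i,y)}$. Then $(q^\circ)^n(\cA(\bx))=e^{-\jmath(\bx)}\Ex[\phi(U)]$. By \eqref{eq:kkt}, $\Ex U=O(\sqrt n)$. By Proposition~\ref{prop:pre}(a) and (b), the variance of $U$ is of order $n$, uniformly. The Berry--Esseen theorem gives $\Pr\{-L\le U\le0\}\ge n^{-1/2}$ for a large enough constant $L$. Since $\lambda$ is bounded, $\Ex[\phi(U)]\ge cn^{-1/2}$. Finally, \eqref{eq:dual} gives $\jmath(\bx)\le nR(P_{\bx})+C$.

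(b) Summing \eqref{eq:change} over $\cT_p$ shows that the fraction equals
\[
e^{-nR(p)}\,\beta(\by)\,\Ex_{\by}[\phi(U);S=0]\,/\,p^n(\cT_p).
\]
By \eqref{eq:stirling}, it suffices to show that $n^{(k+1)/2}\beta(\by)\Ex_{\by}[\phi(U);S=0]$ is bounded. Suppose that it tends to infinity along a subsequence. By compactness, we may assume that the triples converge and that the types of $\by$ converge to some $q$. Lemma~\ref{lem:far} forces $q\in\cQ$, so $\Sigma(q)$ is positive definite. By Esseen's inequality, each event $\{S=0,\ -j-1<U\le-j\}$ has probability at most $Cn^{-(k+1)/2}$. Summing over $j\ge0$ with weights $e^{-\lambda j}$ gives a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:penalty}]
Cover the simplex by the cells $n^{-1/2}(z+[0,1]^k)$, $z\in\mathbb Z^k$. Let $\cZ$ index the cells that meet $\cN$. For $z\in\cZ$, let $p_z$ maximize $\Psi$ over the distributions in the cell, and choose an optimal triple $(p_z,\lambda_z,q_z)$. Put
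\[
w_z=e^{n(\Psi(p_z)-E)},\qquad\Omega=\sum_{z\in\cZ}w_z^\alpha.
\]
At least one $w_z$ equals one.

\emph{Step 1: an asynchronous strategy.} Let $Q^{\mathrm u}$ choose a type on $\hcX$ uniformly, and then a sequence of that type uniformly. This is essentially the universal distribution of \cite{MC,CM}. Uniformly in $\bx$,
\[
Q^{\mathrm u}(\cA(\bx))\ge e^{-nR(P_{\bx})-o(n)}.
\]
To see this, round down the joint counts prescribed by an optimal test channel for $P_{\bx}$. Give the remaining occurrences of each $x$ a letter that minimizes $d(x,\cdot)$. The distortion does not increase, and the mutual information changes by $o(1)$. The corresponding conditional type class has the stated probability.

Now use the strategy
\begin{align}
\bar Q_n\triangleq\frac12Q^{\mathrm u}+\frac1{2\Omega}\sum_{z\in\cZ}w_z^\alpha\,q_z^n.\label{eq:Qbar}
\end{align}
The types outside $\cN$ contribute at most $e^{n(E-\eta)+o(n)}$ to $\Ex[V_\rho(X^n|\bar Q_n)]$. A cell contains $O(n^{k/2})$ types. By \eqref{eq:stirling} and Lemma~\ref{lem:balls}(a), the types of $\cN$ in cell $z$ contribute at most
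\begin{align}
Cn^{\rho/2}e^{nE}\,w_z\,(\Omega/w_z^\alpha)^\rho=Cn^{\rho/2}e^{nE}\,\Omega^\rho w_z^\alpha.\label{eq:cell}
\end{align}
Summing over $z$ and using Proposition~\ref{prop:oneshot}, we get
\begin{align}
\Ga(X^n)\le Cn^{\rho/2}e^{nE}\,\Omega^{1+\rho}.\label{eq:upper}
\end{align}

\emph{Step 2: a synchronous lower bound.} Fix an ordering and a type $p\in\cN$. By Lemma~\ref{lem:balls}(b), at least half of $\cT_p$ requires $c\sqrt n\,e^{nR(p)}$ queries or more. Hence
\[
\Gs(X^n)\ge cn^{\rho/2}e^{nE}\sum_{\text{types }p\in\cN}n^{-k/2}e^{n(\Psi(p)-E)}.
\]
Extending the sum to all types changes it by $o(1)$.

Apply \eqref{eq:dual2} at $p_z$. Its linear term is nonnegative on half of the ball of radius $n^{-1/2}$ around $p_z$. This half-ball contains at least $cn^{k/2}$ types, and each of them satisfies $e^{n(\Psi(p)-E)}\ge cw_z$. A type lies in a bounded number of these half-balls. Since $\sum_zw_z\ge1$, we conclude that
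\begin{align}
\Gs(X^n)\ge cn^{\rho/2}e^{nE}\sum_{z\in\cZ}w_z.\label{eq:lower}
\end{align}

\emph{Step 3: regular sources.} Here $w_z\le\exp\{-cn|p_z-p^*|^2\}$, so $\Omega$ is bounded. The second assertion follows from \eqref{eq:upper}, \eqref{eq:lower} and Proposition~\ref{prop:oneshot}. For later use, \eqref{eq:cell} also gives
\begin{align}
\lim_{b\to\infty}\limsup_{n\to\infty}\;n^{-\rho/2}e^{-nE}\,\Ex\bigl[V_\rho(X^n|\bar Q_n);\ \sqrt n|P_{X^n}-p^*|>b\bigr]=0.\label{eq:tail}
\end{align}

\emph{Step 4: arbitrary sources.} We show that the weights $w_z$ are concentrated near a curve. For $\lambda\ge0$ let
\[
\Psi_\lambda(p)=\rho\min_q\sum_xp(x)\jmath_{\lambda,q}(x)-D(p\Vert P).
\]
The first term is concave in $p$, and $-D(p\Vert P)$ is strongly concave with modulus one. So $\Psi_\lambda$ has a unique maximizer $p^{(\lambda)}$. By \eqref{eq:param}, $\Psi=\max_\lambda\Psi_\lambda$. Hence for every $p$ there is a $\lambda$ with
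\begin{align}
\Psi(p)=\Psi_\lambda(p)\le\Psi(p^{(\lambda)})-\tfrac12|p-p^{(\lambda)}|^2.\label{eq:curve}
\end{align}

The map $\lambda\mapsto p^{(\lambda)}$ is first-order definable in the real field with exponentiation. This structure is o-minimal by Wilkie's theorem \cite{Wilkie}. By the monotonicity theorem \cite[Ch.~3]{vdD}, $[0,\infty)$ splits into finitely many points and intervals on each of which every coordinate of $p^{(\lambda)}$ is monotone. The integer vector $\lfloor\sqrt n\,p^{(\lambda)}\rfloor$ therefore takes $O(\sqrt n)$ values. Let $\cZ_0$ be the set of those values that lie in $\cZ$.

Apply \eqref{eq:curve} to $p_z$. The resulting $p^{(\lambda)}$ lies in $\cN$, so there is $z_0\in\cZ_0$ with $w_z\le Cw_{z_0}e^{-|z-z_0|^2/4}$. Summation and H\"older's inequality give
\[
\Omega\le C\sum_{z_0\in\cZ_0}w_{z_0}^\alpha\le C|\cZ_0|^{1-\alpha}\Bigl(\sum_{z\in\cZ}w_z\Bigr)^\alpha .
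\]
Thus $\Omega^{1+\rho}\le Cn^{\rho/2}\sum_zw_z$. Dividing \eqref{eq:upper} by \eqref{eq:lower} proves the first assertion.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:exact}}
We now use the fixed triple with $p=p^*$, and write $\Ex_*$ for expectation under $(p^*)^n$. Under this distribution, $S$ converges in law to the density $\varphi_*$. For a strategy $Q$, put
\[
r_Q(\bx)\triangleq\frac{\sqrt n}{\kappa_n}e^{\jmath(\bx)}Q(\cA(\bx)).
\]
By \eqref{eq:tilt},
\[
\Ex[V_\rho(X^n|Q)]=(\sqrt n/\kappa_n)^\rho e^{nE}\,\Ex_*[r_Q^{-\rho}].
\]
We shall prove that $\inf_Q\Ex_*[r_Q^{-\rho}]\to K$. The statement about $\Ga$ then follows from Proposition~\ref{prop:oneshot}.

We need a limit theorem that is local in one coordinate only. It is of the type due to Stone \cite{Stone}, and a proof is given in Appendix~\ref{app:llt}.

\begin{lemma}\label{lem:llt}
Let $(T_n,U_n)\in\Real^l\times\Real$ be a sum of $n$ independent vectors. Suppose the following.
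\begin{itemize}
\item The summands take values in a fixed finite set, with last coordinates in $\LL-\Delta$.
\item Each summand has one of the laws $\nu_{n,a}$, where $a$ ranges over a fixed finite set. We have $\nu_{n,a}\to\nu_a$, and the fraction of summands with index $a$ tends to $\omega_a$.
\item The differences between the last coordinates of two atoms of the same $\nu_a$, taken over all $a$ with $\omega_a>0$, generate a dense subgroup of $\LL$.
\end{itemize}
Put $v_n=\Ex(T_n,U_n)/\sqrt n$ and $L_n(f)=(\sqrt n/\kappa_n)\Ex[f(T_n/\sqrt n)\phi(U_n)]$.
\begin{enumerate}
\item[(a)] Suppose that $v_n\to v$. Let $(T,U)$ be Gaussian with mean $v$ and covariance $\sum_a\omega_a\Cov(\nu_a)$, and let $g_U$ be the density of $U$. Then $L_n(f)\to g_U(0)\Ex[f(T)|U=0]$ for every bounded continuous $f$.
\item[(b)] If $|v_n|\to\infty$, then $L_n(f)\to0$ for every continuous $f$ with compact support.
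\end{enumerate}
The same holds along subsequences.
\end{lemma}

Let $\mathcal F$ be the set of nonnegative continuous functions on $\Real^k$ with compact support. For $f\in\mathcal F$, \eqref{eq:change} gives
\begin{align}
\Ex_*[f(S)r_Q]=\sum_{\by}Q(\by)g_n(\by),\qquad g_n(\by)\triangleq\frac{\sqrt n}{\kappa_n}\beta(\by)\Ex_{\by}[f(S)\phi(U)].\label{eq:gn}
\end{align}

\begin{lemma}\label{lem:gn}
If $\by_n\in\cY^n$, $P_{\by_n}\to q\in\cQ$ and $v(\by_n)\to v$, then $g_n(\by_n)\to\int f\psi_{q,v}$. Moreover,
\[
\limsup_{n\to\infty}\max_{\by\in\hcX^n}g_n(\by)\le\sup_{(q,v)\in\cQ\times\cC}\int f\psi_{q,v}<\infty.
\]
\end{lemma}
\begin{IEEEproof}
Whenever $P_{\by_n}\to q\in\cQ$, Lemma~\ref{lem:llt} applies to the summands $\xi(X_i,y_i)$ with $v_n=v(\by_n)$. Its third hypothesis is the first half of aperiodicity. Part (a) gives the first claim.

For the second claim, take maximizing sequences $\by_n$ and pass to a subsequence that attains the upper limit. We may assume that $P_{\by_n}\to q$, and that $v(\by_n)$ either converges or tends to infinity in norm. If $q\notin\cQ$, then $g_n(\by_n)\to0$ by Lemma~\ref{lem:far}. If $q\in\cQ$ and $|v(\by_n)|\to\infty$, the same follows from Lemma~\ref{lem:llt}(b).

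In the remaining case, $g_n(\by_n)/\beta(\by_n)\to\int f\psi_{q,v}$. If the number of letters of $\by_n$ outside $\cY$ is unbounded, then $\beta(\by_n)\to0$ along a further subsequence. If that number is bounded, then $v\in\cC$. Both alternatives give the claim. The supremum is finite because $\Sigma(q)$ is uniformly positive definite on the compact set $\cQ$.
\end{IEEEproof}

\begin{IEEEproof}[Converse]
For $u\ge0$,
\begin{align}
u^{-\rho}=\sup_{t\ge0}\bigl[(1+\rho)t^{1-\alpha}-\rho tu\bigr],\label{eq:conj}
\end{align}
and for $u>0$ the supremum is attained at $t=u^{-1-\rho}$. For $f\in\mathcal F$ and a sub-probability measure $\mu$ on $\cQ\times\cC$, let
\[
\Phi(\mu,f)=(1+\rho)\int\varphi_*f^{1-\alpha}-\rho\int f\psi_\mu .
\]
We claim that $\sup_f\Phi(\mu,f)=\cK(\mu)$. For $\mu=0$ both sides are infinite. Otherwise $u=\psi_\mu/\varphi_*$ is positive and continuous, and \eqref{eq:conj} gives ``$\le$''. For ``$\ge$'', take $f=\theta u^{-1-\rho}$ with cutoffs $\theta\in\mathcal F$ that increase to one. Then $\Phi(\mu,f)\ge\int\varphi_*\theta u^{-\rho}$, which tends to $\cK(\mu)$.

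The sub-probability measures form a convex weak-$*$ compact set. Normalizing a nonzero one does not increase $\cK$, so the infimum of $\cK$ over this set is $K$. The map $(q,v)\mapsto\int f\psi_{q,v}$ is continuous and vanishes at infinity. Hence $\Phi$ is affine and continuous in $\mu$, and it is concave in $f$. Ky Fan's minimax theorem \cite{KyFan} allows the infimum and supremum to be exchanged:
\[
K=\sup_{f\in\mathcal F}\Bigl[(1+\rho)\int\varphi_*f^{1-\alpha}-\rho\sup_{(q,v)\in\cQ\times\cC}\int f\psi_{q,v}\Bigr].
\]
On the other hand, \eqref{eq:conj} and \eqref{eq:gn} give, for every $Q$ and $f$,
\[
\Ex_*[r_Q^{-\rho}]\ge(1+\rho)\Ex_*[f(S)^{1-\alpha}]-\rho\max_{\by}g_n(\by).
\]
By Lemma~\ref{lem:gn}, $\liminf_n\inf_Q\Ex_*[r_Q^{-\rho}]\ge K$. Theorem~\ref{thm:penalty} now implies $K<\infty$. Since the kernels $\psi_{q,v}$ are uniformly bounded, $K>0$.
\end{IEEEproof}

\begin{IEEEproof}[Achievability]
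Call a probability measure $\mu$ on $\cQ\times\cC$ \emph{realizable} if there are strategies $Q_n$ such that, for every $b$,
\[
\max_{\bx:|S(\bx)|\le b}\Bigl|r_{Q_n}(\bx)-\frac{\psi_\mu(S(\bx))}{\varphi_*(S(\bx))}\Bigr|\to0.
\]
We first show that realizable measures are weakly dense. Since $r_Q$ is linear in $Q$, they are closed under finite mixtures. It is therefore enough to approximate a point mass.

\emph{Step 1: the construction.} Fix $q\in\cQ$ and $v=\sum_{y\in\cY}t_ym_y$ with all $t_y\ge0$. Fix $\delta>0$, and define
\begin{gather*}
q_n(y)=\Bigl(1-\frac{\sum_{y'}t_{y'}}{\sqrt n}\Bigr)q(y)+\frac{t_y}{\sqrt n}\quad(y\in\cY),\qquad \gamma(v')=e^{-|v'-v|^2/\delta},\\
Q_n(\by)=q_n^n(\by)\,\gamma(v(\by))/Z_n,
\end{gather*}
where $Z_n$ normalizes $Q_n$.

Under $q_n^n$, the drift has mean $v$ and converges in law to a Gaussian with covariance $\sum_yq(y)m_ym_y^\top$. This Gaussian is supported on $v+\operatorname{span}\{m_y:q(y)>0\}$, which lies in $\cC$ because $\sum_yq(y)m_y=0$. Hence $Z_n$ has a positive limit. Under $Q_n$, the pair (type, drift) converges in law to a probability measure $\mu_\delta$ on $\{q\}\times\cC$, obtained by reweighting this Gaussian by $\gamma$. As $\delta\to0$, $\mu_\delta$ tends to the point mass at $(q,v)$.

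\emph{Step 2: $\mu_\delta$ is realizable.} Put
\[
p_n(x)=\sum_yq_n(y)W(x|y),\qquad F_n(y|x)=q_n(y)W(x|y)/p_n(x).
\]
The vector $\sqrt n(p_n-p^*)$ consists of the first $k$ coordinates of $v$. Since $\beta=1$ on $\cY$, \eqref{eq:change} gives
\begin{align}
r_{Q_n}(\bx)=\frac{p_n^n(\bx)}{(p^*)^n(\bx)}\cdot\frac1{Z_n}\cdot\frac{\sqrt n}{\kappa_n}\Ex_{F_n^n(\cdot|\bx)}\bigl[\gamma(v(Y^n))\phi(U)\bigr].\label{eq:forward}
\end{align}
Suppose that $S(\bx_n)\to s$, possibly along a subsequence. By a second-order expansion of its logarithm, the first factor converges to a continuous function of $s$.

For the last factor, apply Lemma~\ref{lem:llt}(a) to the summands $(m_{Y_i},\bar d(x_i,Y_i))$, indexed by the letters $x_i$. The limit of $F_n(\cdot|x)$ has support $\supp q$, so the third hypothesis is the second half of aperiodicity. The mean of the sum, divided by $\sqrt n$, is
\[
(v,v_{k+1})+\sum_x\sqrt n\bigl(P_{\bx_n}(x)-p_n(x)\bigr)\sum_yF_n(y|x)\bigl(m_y,\bar d(x,y)\bigr),
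\]
where $v_{k+1}$ is the last coordinate of $v$. This converges to an affine function of $s$.

Thus $r_{Q_n}(\bx_n)\to\bar r(s)$ for a continuous function $\bar r$. As this holds for every such sequence, $r_{Q_n}-\bar r(S)\to0$ uniformly on $\{|S|\le b\}$.

To identify $\bar r$, let $n\to\infty$ in \eqref{eq:gn}. The left side tends to $\int f\bar r\varphi_*$. By Lemma~\ref{lem:gn}, the $g_n$ are uniformly bounded and converge along sequences whose type and drift converge. Step 1 and the continuous mapping theorem then show that the right side tends to $\int f\psi_{\mu_\delta}$. Since $f\in\mathcal F$ is arbitrary, $\bar r=\psi_{\mu_\delta}/\varphi_*$.

\emph{Step 3: adding the tails.} Fix $\epsilon\in(0,1)$, and choose $\mu$ with $\cK(\mu)\le K+\epsilon$. By \eqref{eq:tail}, we can choose $b$ so that the strategy \eqref{eq:Qbar} satisfies
\[
\limsup_n\Ex_*[r_{\bar Q_n}^{-\rho};|S|>b]\le\epsilon^{1+\rho}.
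\]
The kernels $\psi_{q,v}(s)$ are bounded, continuous, and uniformly Lipschitz in $s$. Weak convergence of measures therefore implies locally uniform convergence of the mixtures. Since $\psi_\mu$ is positive, there is a realizable $\mu'$ with $\psi_{\mu'}\ge(1-\epsilon)\psi_\mu$ on $\{|s|\le b\}$.

Let $Q_n$ realize $\mu'$, and put $Q_n'=(1-\epsilon)Q_n+\epsilon\bar Q_n$. Using the first component on $\{|S|\le b\}$ and the second elsewhere, we obtain
\[
\limsup_n\Ex_*[r_{Q_n'}^{-\rho}]\le(1-\epsilon)^{-2\rho}(K+\epsilon)+\epsilon .
\]
Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\subsection{Proofs of Theorem \ref{thm:water} and Corollary \ref{cor:binary}}
\begin{IEEEproof}[Proof of Theorem \ref{thm:water}]
Regard $\mu$ as the law of $t=\Sigma^{-1/2}v$ on the range of $\Pi$, and put $u_\mu(\zeta)=\int e^{-|\zeta-t|^2/2}\mu(dt)$. Since $|Js-t|^2=|(I-\Pi)Js|^2+|\Pi Js-t|^2$,
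\[
\cK(\mu)=\frac{(2\pi\det\Sigma)^{\rho/2}}{(\det\Sigma_*)^{(1+\rho)/2}}\int(2\pi)^{-k/2}e^{-s^\top Bs/2}\,u_\mu(\Pi Js)^{-\rho}\,ds.
\]
We have $u_\mu\le1$ and $K<\infty$, so $B$ is positive definite. The integral then equals $(\det B)^{-1/2}\Ex[u_\mu(\zeta)^{-\rho}]$, where $\zeta$ has independent $N(0,\sigma_i)$ components in the eigenbasis.

Let $\mu_0$ be the Gaussian measure in the statement, and put $u_0=u_{\mu_0}$. Then
\[
u_0(\zeta)=\prod_i\ell_i^{-1/2}e^{-\zeta_i^2/(2\ell_i)},\qquad\Ex[u_0(\zeta)^{-\rho}]=\prod_i\frac{\ell_i^{\rho/2}}{\sqrt{1-\rho\sigma_i/\ell_i}}.
\]
It remains to prove that $\mu_0$ is optimal. Convexity of $u\mapsto u^{-\rho}$ gives
\[
\Ex[u_\mu^{-\rho}]\ge\Ex[u_0^{-\rho}]-\rho\int A\,d(\mu-\mu_0),\qquad A(t)\triangleq\Ex\bigl[u_0(\zeta)^{-1-\rho}e^{-|\zeta-t|^2/2}\bigr].
\]
The function $A$ is a product over coordinates. If $\sigma_i=0$, its $i$-th factor is $e^{-t_i^2/2}$. Otherwise that factor is proportional to
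\[
\int_{\Real}\exp\Bigl\{-\frac12\Bigl(\frac1{\sigma_i}-\frac{1+\rho}{\ell_i}\Bigr)z^2-\frac12(z-t_i)^2\Bigr\}dz.
\]
The coefficient $1/\sigma_i-(1+\rho)/\ell_i$ is nonnegative, and it vanishes when $\ell_i>1$. So every factor is maximal at $t_i=0$, and it is constant when $\ell_i>1$. Hence $\mu_0$ is supported on maximizers of $A$, and $\int A\,d(\mu-\mu_0)\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:binary}]
Here $R(p)=\max\{H(p)-H_b(\Delta),0\}$. With $p^*\propto P^\alpha$,
\[
\rho H(p)-D(p\Vert P)=\rho H_\alpha(P)-(1+\rho)D(p\Vert p^*).
\]
So $E=\rho(H_\alpha(P)-H_b(\Delta))>0$, the source is regular, and $\Delta<\min_xp^*(x)$.

The backward channel is binary symmetric with crossover probability $\Delta$. Hence $\cQ$ is a single point and $\cC=\Real\times\{0\}$. Both diagonal entries of $\Sigma$ equal $a=\Delta(1-\Delta)$. Therefore $\psi_{q,v}$ is $(2\pi a)^{-1/2}$ times a normal density with mean $v_1$ and a fixed variance of at most $a\le p^*(0)p^*(1)$.

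Jensen's inequality gives $\cK(\mu)\ge(\int\psi_\mu)^{-\rho}=(2\pi a)^{\rho/2}$. Equality holds for the Gaussian $\mu$ that makes $\psi_\mu$ proportional to $\varphi_*$. Now apply Theorem~\ref{thm:exact}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:gap}}
Take any admissible reproduction $\hat X^n$, and let $Q\propto P_{\hat X^n}^\alpha$. List $\hcX^n$ in order of decreasing $Q$, with probabilities $Q_{(1)}\ge Q_{(2)}\ge\cdots$. Let $G(\bx)$ be the position of the first element of $\cA(\bx)$. Then $Q(\hat X^n)\le Q_{(G(X^n))}$.

Use the triple with $p=p^*$, and let $\mathcal B=\{|S|\le1\}$. On $\mathcal B$, \eqref{eq:dual} gives $nR(P_{\bx})\ge\jmath(\bx)-C$. By Lemma~\ref{lem:balls}(b), there is $c_0>0$ such that at least half of each type class in $\mathcal B$ satisfies
\[
G(\bx)\ge M(\bx)\triangleq\lceil c_0\sqrt n\,e^{\jmath(\bx)}\rceil .
\]
Since $M$ is constant on type classes, \eqref{eq:renyi} and \eqref{eq:tilt} give
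\begin{align}
e^{\rho H_\alpha(\hat X^n)}\ge\tfrac12e^{nE}\,\Ex_*\bigl[e^{-\rho\jmath}Q_{(M)}^{-\rho};\mathcal B\bigr]\ge cn^{\rho/2}e^{nE}\,\Ex_*\bigl[(MQ_{(M)})^{-\rho};\mathcal B\bigr].\label{eq:gap}
\end{align}

On $\mathcal B$ we have $\jmath(\bx)=nR(p^*)+O(\sqrt n)$, so $M\ge2$. The condition $2^l\le M<2^{l+1}$ therefore confines $\jmath(\bx)$ to an interval of bounded length. Since $p^*\ne P$, the function $\jmath$ is not constant. By Esseen's inequality, each such event has probability at most $Cn^{-1/2}$ under $(p^*)^n$. Consequently,
\[
\Ex_*[MQ_{(M)};\mathcal B]\le Cn^{-1/2}\sum_l2^{l+1}Q_{(2^l)}\le4Cn^{-1/2},
\]
where the last step uses monotonicity and $\sum_jQ_{(j)}=1$.

The probability of $\mathcal B$ under $(p^*)^n$ is bounded away from zero. By Jensen's inequality, the last expectation in \eqref{eq:gap} is at least $cn^{\rho/2}$. The constants do not depend on $\hat X^n$, so
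\[
e^{\rho H_\alpha^\Delta(X^n)}\ge cn^\rho e^{nE}.
\]
Theorem~\ref{thm:penalty} gives $\Va(X^n)\le Cn^{\rho/2}e^{nE}$, and the result follows.\hfill\IEEEQED

\section{Concluding Remarks}\label{sec:end}
Under \eqref{eq:A}, synchronization improves the guessing moment of a regular memoryless source by at most a constant factor. If the source is also aperiodic, the optimal asynchronous moment is determined up to a factor $1+o(1)$. Three questions are not settled here.
\begin{itemize}
\item We obtain only the order of the synchronous moment, so we do not evaluate the bounded penalty.
\item For sources that are not regular, we do not know whether the bound $O(n^{\rho/2})$ on the penalty is sharp.
\item For regular sources that are not aperiodic, we obtain the order of the asynchronous moment but not its constant.
\end{itemize}

\appendices
\section{Proof of Proposition \ref{prop:pre}}\label{app:pre}
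(a) Suppose that a maximizer $p$ of $\Psi$ vanishes at some letter, and put $p_\epsilon=(1-\epsilon)p+\epsilon P$. A test channel that is feasible for $p_\epsilon$ has distortion at most $\Delta/(1-\epsilon)$ under $p$. Mutual information is concave in the input. So $R(p_\epsilon)$ is at least $1-\epsilon$ times the rate-distortion function of $p$ at level $\Delta/(1-\epsilon)$. That function is convex and finite near $\Delta$, and hence $R(p_\epsilon)\ge R(p)-O(\epsilon)$. On the other hand,
\[
D(p_\epsilon\Vert P)\le D(p\Vert P)-c\epsilon\log(1/\epsilon)+O(\epsilon).
\]
This contradicts maximality. By continuity, all members of $\cN$ have full support when $\eta<E$ is small enough. They also satisfy $\rho R(p)\ge E-\eta>0$.

Given $x$, choose $y$ with $d(x,y)\le\Delta_0$. Then $\beta(y)\le1$ gives $\jmath(x)+\lambda(\Delta-\Delta_0)\le-\log p(x)$. Averaging over $p$ shows that $\lambda\le\log|\cX|/(\Delta-\Delta_0)$. The conditions \eqref{eq:kkt} are closed. A limit with $\lambda=0$ would have $\jmath=0$ and $R(p)=0$, which is impossible in $\cN$. This proves compactness.

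(b) Suppose that $d=f(x)+g(y)$ on $\cX\times\supp q$. Then $W(\cdot|y)$ is the same for all $y\in\supp q$. The first $k$ coordinates of $\sum_yq(y)m_y=0$ show that it equals $p$. Hence $\jmath(x)=\lambda\bar d(x,y)$ for these $y$. The last coordinate then gives $R(p)=0$, a contradiction.

If $\Sigma(q)$ were singular, a nonzero linear functional of $\xi(x,y)$ would be constant in $x$ for each $y\in\supp q$, because $W>0$. Its last coefficient cannot vanish, since no nonzero combination of the indicators of $1,\dots,k$ is constant on $\cX$. So $d$ would have the excluded form.

(c) Let $\tau$ be an optimal joint distribution for $p'$, with second marginal $q'$. The measure $q'(y)p(x)e^{\jmath(x)-\lambda\bar d(x,y)}$ has mass at most one. The divergence of $\tau$ from it is therefore nonnegative:
\[
0\le R(p')+D(p'\Vert p)-\sum_xp'(x)\jmath(x)+\lambda\Ex_\tau\bar d.
\]
As $\Ex_\tau\bar d\le0$, this gives \eqref{eq:dual}. Inequality \eqref{eq:dual2} follows from $D(p'\Vert P)=D(p'\Vert p)+\sum_xp'(x)\log(p(x)/P(x))$.

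At a maximizer, the linear term in \eqref{eq:dual2} must vanish. So $\rho\jmath+\log(P/p)$ is constant, and its mean under $p$ is $E$. This is \eqref{eq:tilt}.

(d) Put $\theta_x=\log(P(x)/P(0))$ for $1\le x\le k$. Then $\Psi(p)=\rho R(p)+H(p)+\langle\theta,p\rangle+\log P(0)$. The function
\[
\Lambda(\theta)=\max_p\,[\rho R(p)+H(p)+\langle\theta,p\rangle]
\]
is convex and Lipschitz. By Alexandrov's theorem \cite[Sec.~6.4]{EG}, it has a second-order expansion at almost every $\theta$. At such a point, put $p^*=\nabla\Lambda(\theta)$. Then
\[
\Lambda(\theta+u)\le\Lambda(\theta)+\langle u,p^*\rangle+C|u|^2
\]
for small $u$. By the Lipschitz property, this holds for all $u$ after enlarging $C$. It follows that $\Psi(p)\le E-\langle u,p-p^*\rangle+C|u|^2$ for all $p$ and $u$. Taking $u=(p-p^*)/(2C)$ gives the regularity inequality, and shows that $p^*$ is the maximizer.\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:oneshot}}\label{app:oneshot}
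Take a realization of the random queries, delete repetitions, and append the unused letters. The resulting ordering needs no more queries for any $x$. Averaging over realizations gives $\Gs(X)\le\Ga(X)$.

A geometric variable with parameter $a\in(0,1)$ can be written as $N=\lceil Z/(-\log(1-a))\rceil$, where $Z$ is exponential with mean one. Then $aN\le Z+1$, and $aN\to Z$ as $a\to0$. So $a^\rho\Ex[N^\rho]$ is bounded on $(0,1]$ and tends to $\Gamma(1+\rho)$ as $a\to0$. Thus $|G_\rho-\Gamma(1+\rho)V_\rho|\le\epsilon V_\rho+C_\epsilon$ whenever $Q(\cA(x))>0$. Average over $x$ and take infima over $Q$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:llt}}\label{app:llt}
Let $\chi_n(\theta,\tau)$ be the characteristic function of $(T_n,U_n)/\sqrt n$, and let $\mathcal D$ be the finite set of differences in the third hypothesis. A finitely supported law $\nu$ satisfies
\[
|\hat\nu(\omega)|^2\le\exp\Bigl\{-\sum_{z,z'}\nu(z)\nu(z')\bigl(1-\cos\langle\omega,z-z'\rangle\bigr)\Bigr\}.
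\]
Keep only the pairs of atoms that define $\mathcal D$, and use $1-\cos(a+b)\ge\frac12(1-\cos a)-(1-\cos b)$. This gives
\[
|\chi_n(\theta,\tau)|\le\exp\Bigl\{C|\theta|^2-cn\sum_{\delta\in\mathcal D}\bigl(1-\cos(\tau\delta/\sqrt n)\bigr)\Bigr\}.
\]
Let $\tau_0=\pi/h$ if $\LL=h\mathbb Z$, and let $\tau_0>0$ be arbitrary if $\LL=\Real$. On $[-\tau_0,\tau_0]$, the function $\sum_\delta(1-\cos t\delta)$ vanishes only at $t=0$, where its second derivative is positive. Hence
\begin{align}
|\chi_n(\theta,\tau)|\le e^{C|\theta|^2-c\tau^2}\qquad(|\tau|\le\tau_0\sqrt n),\label{eq:cf}
\end{align}
with $c$ depending on $\tau_0$.

(a) By the central limit theorem, $\chi_n$ converges pointwise to the characteristic function $\chi$ of $(T,U)$. We claim that
\begin{align}
L_n(e^{i\langle\theta,\cdot\rangle})\to\frac1{2\pi}\int_\Real\chi(\theta,\tau)\,d\tau=g_U(0)\,\Ex[e^{i\langle\theta,T\rangle}|U=0].\label{eq:Ln}
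\end{align}
L\'evy's continuity theorem for finite measures then gives (a).

Suppose that $\LL=h\mathbb Z$. Then $\kappa_n=h\sum_u\phi(u)$, where $u$ ranges over $h\mathbb Z-n\Delta$. Fourier inversion gives
\[
L_n(e^{i\langle\theta,\cdot\rangle})=\frac1{2\pi}\int_{|\tau|\le\tau_0\sqrt n}\Bigl[\frac h{\kappa_n}\sum_u\phi(u)e^{-i\tau u/\sqrt n}\Bigr]\chi_n(\theta,\tau)\,d\tau.
\]
The bracket has modulus at most one and tends to one. Dominated convergence and \eqref{eq:cf} give \eqref{eq:Ln}.

Suppose that $\LL=\Real$. Let $\phi_0$ be continuous and integrable, with compactly supported Fourier transform $\hat\phi_0(t)=\int\phi_0(u)e^{-itu}du$. By \eqref{eq:cf},
\[
\sqrt n\,\Ex\bigl[e^{i\langle\theta,T_n\rangle/\sqrt n}\phi_0(U_n)\bigr]=\frac1{2\pi}\int\hat\phi_0(\tau/\sqrt n)\chi_n(\theta,\tau)\,d\tau\to\frac{\int\phi_0}{2\pi}\int\chi(\theta,\tau)\,d\tau .
\]
For every $\epsilon>0$, there are two such functions with $\phi_-\le\phi\le\phi_+$ and $\int(\phi_+-\phi_-)\le\epsilon$ \cite{GV}. Replacing $\phi$ by $\phi_+$ causes an error of at most $\sqrt n\,\Ex[(\phi_+-\phi_-)(U_n)]$. By the case $\theta=0$, the limit of this bound is at most $\epsilon g_U(0)$. Since $\int\phi=\kappa_n$, letting $\epsilon\to0$ gives \eqref{eq:Ln}.

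(b) Passing to a subsequence, we may assume that $\Ex U_n/\sqrt n$ either converges or tends to infinity in absolute value.

In the first case, $|\Ex T_n|/\sqrt n\to\infty$. Centering $T_n$ changes only the phase of $\chi_n$, so the proof of (a) applies to $T_n-\Ex T_n$. The resulting finite measures converge weakly and are therefore tight. The translates of the support of $f$ leave every compact set, so $L_n(f)\to0$.

In the second case, use the inversion formulas above with $\theta=0$, taking $\phi_0=\phi_+$ if $\LL=\Real$. The integrand is $e^{i\tau\Ex U_n/\sqrt n}$ times a function that converges in $L^1$, by \eqref{eq:cf} and the central limit theorem. The Riemann--Lebesgue lemma gives $L_n(1)\to0$, and hence $L_n(f)\to0$.\hfill\IEEEQED

\end{document}
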